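# SHARP CONDITIONS FOR DIFFERENTIABILITY IN TWO-STAGE STOCHASTIC PROGRAMS WITH A CONVEX SECOND STAGE AND A NONLINEAR RIGHT-HAND SIDE

Claude

*Autonomous unpublished manuscript*

The gradient of an expected recourse function is usually expressed through the Kuhn–Tucker vectors of the second stage. The standard proofs need the second-stage value to be concave or Lipschitz in the first-stage decision. Both properties may fail if the decision enters the right-hand side nonlinearly and the right-hand side comes arbitrarily close to infeasibility.

We consider convex second-stage problems with a finite expected value and an almost surely unique Kuhn–Tucker vector, the decision entering only the right-hand side. If the right-hand side has uniformly Lipschitz gradients, the gradient formula holds whenever relaxing the constraints by $\delta$ raises the expected value by at most $m(\delta)$, uniformly in the decision, with $\int_0^1 m(\delta)\delta^{-3/2}d\delta<\infty$. No concave modulus with a divergent integral suffices. For a bounded right-hand side of smoothness $s\in[1,2]$, a value function with Hölder exponent $\gamma\in[0,1]$ and conditional densities bounded in $L^p$, we determine all triples $(s,\gamma,p)$ that guarantee the formula.

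## 1. INTRODUCTION

Differentiability of the expected recourse function is classical for linear recourse, see Kall [8]. Kaňková [9] obtained the gradient for a convex second stage with a nonlinear right-hand side. She assumed a Lipschitz objective and a Lipschitz dependence of the feasible set on the right-hand side, which make the Kuhn–Tucker vectors bounded.

The general rules for differentiating an expectation require sample functions that are concave [2], [11], or Lipschitz with an integrable constant [12, Section 7.2.4]. The results for semidefinite recourse in [4] are of this kind. The recent paper [1] treats sample functions that are concave up to a quadratic term with an integrable coefficient. For non-Lipschitz integrands, [5] gives limiting formulas and upper estimates for subdifferentials. We study the model of [9] when the sample functions need be neither concave nor Lipschitz, and the Kuhn–Tucker vectors need not be integrable.

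Let $E_n$ be the $n$-dimensional Euclidean space, $X\subset E_n$ a non-empty convex set and $U\subset E_r$ an open convex set. Let $\eta,\xi$ be random vectors on a complete probability space $(\Omega,\mathscr S,P)$ with values in Borel sets $Z_1,Z_2$. The following is assumed throughout.

- The functions $f_0,\dots,f_l$ are continuous on $E_n\times Z_1$. On $X$, $f_0(\cdot,z_1)$ is concave and $f_1(\cdot,z_1),\dots,f_l(\cdot,z_1)$ are convex.
- The mapping $h=(h_1,\dots,h_l):U\times Z_2\to E_l$ is Borel, and differentiable in $u$.

The parametric second-stage problem is

$$\bar\varphi(z_1,y)=\sup\{f_0(x,z_1):x\in\bar K(z_1,y)\},\qquad \bar K(z_1,y)=\{x\in X: f_i(x,z_1)\le y_i,\ i=1,\dots,l\},\tag{1}$$

with $\sup\emptyset=-\infty$. Put

$$\varphi(u)=\bar\varphi(\eta,h(u,\xi)),\qquad Q(u)=\mathsf E\varphi(u).$$

The objective in [9] is $Q$ plus a term assumed to be differentiable, which we omit. If $v(u)$ is the Kuhn–Tucker vector of (1) at $(\eta,h(u,\xi))$, the formula in question is

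$$\nabla Q(u)=\mathsf E\,w(u),\qquad w(u)=\sum_{i=1}^l v_i(u)\,\nabla_u h_i(u,\xi).\tag{2}$$

Theorem 1 contains the theorem of [9]. For a right-hand side with Hölder gradients, it replaces the Lipschitz assumptions on the second stage by a Dini condition on the *expected* gain from relaxing the constraints. Theorem 2 concerns a bounded right-hand side of smoothness $s$, a value function with Hölder exponent $\gamma$ and conditional densities bounded in $L^p$. It gives (2) if

$$\frac1p+\frac1s<1+\gamma,\qquad\text{or}\qquad \frac1p+\frac1s=1+\gamma\ \text{ and }\ \gamma\in\{0,1\}.\tag{3}$$

The setting of [9] corresponds to the corner $s=\gamma=p=1$. Theorem 3 shows that neither the Dini condition nor (3) can be weakened within these classes.

The reason behind these results is that a smooth right-hand side which stays feasible cannot move quickly towards infeasibility when it is already close to it. Large multipliers are therefore paired with small derivatives in (2).

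## 2. SOME AUXILIARY ASSERTIONS

We write $\mathbf 1=(1,\dots,1)\in E_l$ and $|v|=\sum_i|v_i|$, while $\|\cdot\|$ is the Euclidean norm. Vector inequalities are componentwise. Let

$$D(z_1)=\{y:\bar K(z_1,y)\ne\emptyset\},\qquad G(z_1,y,\delta)=\bar\varphi(z_1,y+\delta\mathbf 1)-\bar\varphi(z_1,y).$$

Thus $G$ is the gain from relaxing all constraints by $\delta\ge0$, defined where $\bar\varphi(z_1,y)$ is finite.

We use the following facts about a concave function $F:E_l\to[-\infty,+\infty]$, see [10, Theorems 7.2, 25.1, 25.2, 25.5].

- **(F1)** If $F$ is finite at an interior point of $\{F>-\infty\}$, it nowhere equals $+\infty$. It is then differentiable almost everywhere in this interior, and its gradient is continuous on the set where it exists.
- **(F2)** At a point where $F$ is finite, three properties are equivalent: $F$ has exactly one supergradient; $F$ is finite nearby and differentiable; all two-sided partial derivatives exist and are finite.

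**Definition 1.** Let $\bar\varphi(z_1,y)$ be finite. A vector $v\ge0$ is a Kuhn–Tucker vector of (1) if
$$\bar\varphi(z_1,y)=\sup_{x\in X}\Big\{f_0(x,z_1)+\sum_i v_i[y_i-f_i(x,z_1)]\Big\}.$$

The first lemma is standard, cf. [9, Lemmas 1 and 4].

**Lemma 1.** The set $D(z_1)$ is convex and contains, with any point, all larger points. The function $\bar\varphi(z_1,\cdot)$ is concave and nondecreasing. Where it is finite, its supergradients are exactly the Kuhn–Tucker vectors.

Proof. Convex combinations of feasible points are feasible for the corresponding combinations of right-hand sides, and $\bar K(z_1,y)$ grows with $y$. This gives the first two assertions. Supergradients are nonnegative by monotonicity. For $v\ge0$, the supremum in Definition 1 equals $\sup_{y'}\{\bar\varphi(z_1,y')+\langle v,y-y'\rangle\}$, which gives the last assertion. □

Put $O=\{(z_1,y):y\in\operatorname{int}D(z_1)\}$. Let $R\subset O$ be the set of points at which $\bar\varphi$ is finite and differentiable in $y$. By Lemma 1 and (F2), $R$ is precisely the set where the Kuhn–Tucker vector exists and is unique. This vector is then $\nabla_y\bar\varphi$.

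**Lemma 2.** The sets $O,R$ are Borel, $\bar\varphi$ is Borel on $O$, and $\nabla_y\bar\varphi$ is Borel on $R$. If $\varphi(u)$ is a.s. finite and the conditional distribution of $h(u,\xi)$ given $\eta$ is absolutely continuous, then $(\eta,h(u,\xi))\in R$ a.s.

Proof. We have $(z_1,y)\in O$ if and only if some $x\in X$ satisfies all constraints strictly. Hence $O$ is open in $Z_1\times E_l$. On $O$, every feasible point is a limit of strictly feasible ones, so the supremum in (1) may be restricted to the latter. Therefore $\bar\varphi$ is lower semicontinuous on $O$. Its one-sided partial derivatives are limits of Borel functions, and (F2) gives the remaining measurability assertions.

A point outside $R$ with a finite value of $\bar\varphi$ belongs to one of the Borel sets
$$\{(z_1,y)\notin O:(z_1,y+k^{-1}\mathbf 1)\in O,\ k=1,2,\dots\},\qquad \{(z_1,y)\in O\setminus R:\bar\varphi(z_1,y)<\infty\}.$$
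The $z_1$-sections of the first set lie in the boundary of a convex set. Those of the second are Lebesgue null by (F1). Both sets are thus hit with probability zero. □

**Definition 2.** Let $1\le s\le2$ and let $L:Z_2\to[0,\infty)$ be Borel. We say that $h$ is of class $(s,L)$ if, for all $i,u,u',z_2$,
$$|h_i(u,z_2)-h_i(u',z_2)|\le L(z_2)\|u-u'\|\quad\text{in the case }s=1,$$
$$\|\nabla_uh_i(u,z_2)-\nabla_uh_i(u',z_2)\|\le L(z_2)\|u-u'\|^{s-1}\quad\text{in the case }s>1.$$

For $s>1$, integration along a segment yields

$$|h_i(u+e,z_2)-h_i(u,z_2)-\langle\nabla_uh_i(u,z_2),e\rangle|\le L(z_2)\|e\|^s.\tag{4}$$

Consequently,

$$\tfrac12[h(u+e,z_2)+h(u-e,z_2)]\le h(u,z_2)+L(z_2)\|e\|^s\mathbf 1\quad\text{whenever }u\pm e\in U.\tag{5}$$

In Lemmas 3 and 5 the points $z_1,z_2$ are fixed, and we write $F=\bar\varphi(z_1,\cdot)$, $H=h(\cdot,z_2)$, $L=L(z_2)$. We assume there that $(z_1,H(u))\in R$, so that $F$ is finite on $D(z_1)$. We put $v=\nabla F(H(u))$ and $w=\sum_iv_i\nabla H_i(u)$.

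The dyadic summation in Lemma 3 is borrowed from the theory of approximately midconvex functions [7], [3]. Lemma 4 adapts the fact that a differentiable semiconcave function has a continuous gradient [3]. What is specific here is that the midpoint error is bounded by the gain $G$, which will be controlled only in the mean.

**Lemma 3.** Let (5) hold, $u+e\in U$ and $u_k=u+2^{-k}e$. Suppose that $H(u_k)\in D(z_1)$ for all $k\ge0$, and put
$$q_k=2^k[F(H(u_k))-F(H(u))],\qquad G_k=G(z_1,H(u_k),L\|2^{-k}e\|^s),\qquad S=\sum_{k\ge1}2^kG_k.$$
Then $q_k\ge q_0-S$ for every $k$, and $q_k\to\langle w,e\rangle$.

Proof. For $k\ge1$, the point $u_k$ is the midpoint of $u$ and $u_{k-1}$. Concavity, monotonicity and (5) give
$$\tfrac12[F(H(u))+F(H(u_{k-1}))]\le F\big(\tfrac12[H(u)+H(u_{k-1})]\big)\le F(H(u_k))+G_k.$$
Subtracting $F(H(u))$ and multiplying by $2^k$, we get $q_{k-1}\le q_k+2^kG_k$. Summation proves the inequality. The limit follows from the chain rule. □

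**Lemma 4.** Let $\Phi:U\to E_1$ and $A:U\to E_r$. Let $\varepsilon$ be continuous on $[0,t_0]$, $t_0>0$, with $\varepsilon(0)=0$. Suppose that, whenever $u,u+e\in U$ and $\|e\|\le t_0$,

$$\Phi(u+e)-\Phi(u)\le\langle A(u),e\rangle+\|e\|\,\varepsilon(\|e\|),\tag{6}$$

$$\liminf_{k\to\infty}2^k[\Phi(u+2^{-k}e)-\Phi(u)]\ge\langle A(u),e\rangle.\tag{7}$$

Then $\Phi$ is continuously differentiable and $\nabla\Phi=A$.

Proof. Fix $u$, and choose $0<\tau\le t_0/2$ so that the closed ball with centre $u$ and radius $\tau$ lies in $U$. Let $u_j\to u$ within this ball. By (6), $\limsup\Phi(u_j)\le\Phi(u)$. For $\|e\|\le\tau$ and $e_j=u+e-u_j$, (6) also gives

$$\Phi(u+e)-\Phi(u_j)\le\langle A(u_j),e_j\rangle+\|e_j\|\,\varepsilon(\|e_j\|).\tag{8}$$

Among the $2r$ vectors $e$ of length $\tau$ parallel to the axes, one satisfies $\langle A(u_j),e\rangle\le-\tau r^{-1/2}\|A(u_j)\|$. For these vectors the left-hand side of (8) is bounded below. Hence $(\tau r^{-1/2}-\|u-u_j\|)\|A(u_j)\|$ is bounded above, and the sequence $A(u_j)$ is bounded. Taking $e=0$ in (8) now shows that $\Phi(u_j)\to\Phi(u)$.

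Let $A^*$ be a cluster point of $A(u_j)$. Passing to the limit in (8), we obtain (6) with $A^*$ in place of $A(u)$, for $\|e\|\le\tau$. Apply this to $2^{-k}e$ and use (7). We get $\langle A(u),e\rangle\le\langle A^*,e\rangle$ for all small $e$, so $A^*=A(u)$. Thus $A$ is continuous.

Finally, (6) at $u+e$ with increment $-e$ gives $\Phi(u+e)-\Phi(u)\ge\langle A(u+e),e\rangle-\|e\|\varepsilon(\|e\|)$. Together with (6), this proves the lemma. □

The next estimate follows the idea of Glaeser's bound for the derivative of a nonnegative function [6].

**Lemma 5.** Let $h$ be of class $(s,L)$.

(i) If $s=1$, put $\Gamma=L|v|$. Then $\|w\|\le\Gamma$, and for all $u'\in U$,

$$F(H(u'))-F(H(u))\le\Gamma\|u'-u\|.\tag{9}$$

(ii) Let $s>1$ and $M,\tau>0$. Suppose that the closed ball with centre $u$ and radius $\tau$ lies in $U$, and that $F(H(u'))\ge F(H(u))-M$ on a dense subset of this ball. Put
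$$\Gamma=M/\tau+3M^{1-1/s}(L|v|)^{1/s}.$$
Then $\|w\|\le\Gamma$, and (9) holds at every $u'\in U$ at which its left-hand side is at most $M$.

Proof. Part (i) follows at once from the supergradient inequality. In case (ii), that inequality and (4) give

$$F(H(u+e))-F(H(u))\le\langle w,e\rangle+L|v|\,\|e\|^s.\tag{10}$$

The right-hand side is at least $-M$ on a dense subset of $\{\|e\|\le\tau\}$, and by continuity on all of it. Choosing $e$ opposite to $w$, we obtain
$$\|w\|\le M/t+L|v|\,t^{s-1},\qquad 0<t\le\tau.$$
Put $W=M^{1-1/s}(L|v|)^{1/s}$. The choice $t=\min\{\tau,(M/(L|v|))^{1/s}\}$, with $t=\tau$ if $L|v|=0$, yields $\|w\|\le M/\tau+2W$.

If the left-hand side of (10) is at most $M$, then it is at most
$$\|w\|\|e\|+\min\{M,L|v|\|e\|^s\}\le(\|w\|+W)\|e\|\le\Gamma\|e\|.\qquad\square$$

## 3. MAIN RESULTS

**Theorem 1.** Let $1\le s\le2$ and let $L:Z_2\to[0,\infty)$ be Borel. Suppose that

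1) $\mathsf E|\varphi(u)|<\infty$ for every $u\in U$;

2) for every $u\in U$, problem (1) at $(\eta,h(u,\xi))$ has a.s. exactly one Kuhn–Tucker vector $v(u)$;

3) at least one of the following conditions holds:

a) $s>1$, inequality (5) is satisfied, and for some $t_0>0$,

$$\int_0^{t_0}\frac{\mu(t)}{t^2}\,dt<\infty,\qquad\text{where }\ \mu(t)=\sup_{u\in U}\mathsf E\,G\big(\eta,h(u,\xi),L(\xi)t^s\big);\tag{11}$$

b) $h$ is of class $(s,L)$ and the family $\{(L(\xi)|v(u)|)^{1/s}:u\in U\}$ is uniformly integrable; if $s>1$, there is also a constant $M>0$ such that $|\varphi(u)-\varphi(u')|\le M$ a.s. for each pair $u,u'\in U$.

Then $w(u)$ is integrable, $Q$ is Fréchet differentiable on $U$, and (2) holds. The gradient is continuous if $s>1$, and also if $s=1$ and $h$ is continuously differentiable in $u$.

Proof. Assumption 2) says that $(\eta,h(u,\xi))\in R$ a.s. for each $u$. Every argument below involves only countably many points of $U$ at a time, so the exceptional null sets may be discarded.

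*Case a).* Let $u,u+e\in U$ and $0<\|e\|\le t_0$. Apply Lemma 3 with $z_1=\eta$, $z_2=\xi$. Since $\mu$ is nondecreasing,
$$\mathsf ES\le\sum_{k\ge1}2^k\mu(2^{-k}\|e\|)\le\sum_{k\ge1}2\|e\|\int_{2^{-k}\|e\|}^{2^{-k+1}\|e\|}\frac{\mu(t)}{t^2}\,dt=\|e\|\,\varepsilon(\|e\|),$$
where $\varepsilon(t)=2\int_0^t\mu(\tau)\tau^{-2}d\tau$. Hence $q_0-S$ is an integrable minorant of all the $q_k$, and

$$\langle w(u),e\rangle\ge\varphi(u+e)-\varphi(u)-S\quad\text{a.s.}\tag{12}$$

Using (12) for small positive and negative multiples of the coordinate vectors, we see that $w(u)$ is integrable. The expectation of (12) is (6) with $\Phi=Q$ and $A(u)=\mathsf Ew(u)$. Fatou's lemma applied to $q_k$ gives (7). The assertion follows from Lemma 4.

*Case b).* Fix $u_0$ and $\tau>0$ such that the closed ball with centre $u_0$ and radius $2\tau$ lies in $U$. For $\|u-u_0\|\le\tau$, apply Lemma 5 at $u$, taking the rational points as the dense set. Denote the resulting random bound by $\Gamma(u)$. The family $\{\Gamma(u)\}$ is uniformly integrable, and $\|w(u)\|\le\Gamma(u)$. Applying (9) at both $u$ and $u_0$ gives
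$$|\varphi(u)-\varphi(u_0)|\le[\Gamma(u)+\Gamma(u_0)]\,\|u-u_0\|\quad\text{a.s.}$$
Let $u_j\to u_0$, $u_j\ne u_0$. By the chain rule, the quotients
$$\frac{\varphi(u_j)-\varphi(u_0)-\langle w(u_0),u_j-u_0\rangle}{\|u_j-u_0\|}$$
tend to zero a.s. For large $j$ their absolute values are at most $\Gamma(u_j)+2\Gamma(u_0)$. By Vitali's theorem their expectations tend to zero, which proves differentiability and (2).

If $h$ is continuously differentiable in $u$, as it is for $s>1$, then $w(u_j)\to w(u_0)$ a.s. by (F1). Vitali's theorem now gives continuity of the gradient. □

**Remark 1.** By Lemma 2, assumption 2) follows from 1) if the conditional distribution of $h(u,\xi)$ given $\eta$ is absolutely continuous. Under the assumptions of [9], $h$ is Lipschitz and the vectors $v(u)$ are uniformly bounded. That theorem is therefore contained in case b) with $s=1$, which is itself a routine extension of it. If $h$ is concave in $u$, then a) holds with $L=0$, and we recover the concave case.

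For $s=2$ and constant $L$, condition (11) asks only for an expected gain of order $\delta^{1/2+\epsilon}$ with some $\epsilon>0$. In [9] the gain is of order $\delta$ in every scenario.

**Remark 2.** Consider $\bar\varphi(y)=\sup\{x:x^4\le y\}$ and $h(u,\xi)=(u+\xi)^2$, where $U=(-1,1)$ and $\xi$ is uniform on $(-1,1)$. Then (5) holds with $s=2$, $L=1$, and
$$\mu(t)\le\tfrac12\int_{-\infty}^{\infty}\big[(\zeta^2+t^2)^{1/4}-|\zeta|^{1/2}\big]d\zeta=\mathrm{const}\cdot t^{3/2}.$$
So Theorem 1 applies, although $\mathsf Ev(u)=\infty$ for every $u$. On any given subinterval of $U$, the function $\varphi(u)=|u+\xi|^{1/2}$ is with positive probability neither Lipschitz nor concave.

We next give conditions on the data that imply assumption 3). For $\gamma\in[0,1]$, we say that the value function *has exponent $\gamma$* if $\bar\varphi(z_1,\cdot)$ is always finite on $D(z_1)$ and, for some constant $c>0$,

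$$G(z_1,y,\delta)\le c\,\delta^\gamma\qquad\text{for all }z_1\in Z_1,\ y\in D(z_1),\ 0<\delta\le1.\tag{13}$$

For $\gamma>0$ this is, by monotonicity, a uniform Hölder condition at small distances. For $\gamma=0$ it does not require continuity. On $O$ we define the truncated Slater margin
$$\bar\sigma(z_1,y)=\sup\{t\in(0,1]:(z_1,y-t\mathbf 1)\in O\}.$$
It is positive and lower semicontinuous. Put $\sigma(u)=\bar\sigma(\eta,h(u,\xi))$.

**Lemma 6.** Let assumptions 1) and 2) hold, let $h$ be of class $(s,L)$ with constant $L$, and let the value function have exponent $\gamma$. Suppose that, for some $\kappa\ge0$ and $C_1<\infty$,

$$P\{\sigma(u)\le t\}\le C_1t^\kappa\qquad\text{for all }u\in U,\ 0<t<1.\tag{14}$$

If $\gamma+\kappa>1/s$ or $\gamma=1$, then assumption 3) holds.

Proof. Write $y=h(u,\xi)$. For $0<t<\sigma(u)$, the supergradient inequality and (13) give $t|v(u)|\le G(\eta,y-t\mathbf 1,t)\le ct^\gamma$. Hence
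$$|v(u)|\le c\,\sigma(u)^{\gamma-1}.$$
By (14), $\sup_u\mathsf E\sigma(u)^{-\beta}<\infty$ for $0<\beta<\kappa$, and trivially for $\beta=0$.

Let $s=1$. Then either $\gamma=1$ or $\kappa>1-\gamma$. In both cases the variables $|v(u)|$ are bounded in $L^q$ for some $q>1$, so 3b) holds.

Let $s>1$. If $\gamma>1/s$, put $\theta=\gamma$. Otherwise choose $\theta$ with $1/s<\theta<\min\{1,\gamma+\kappa\}$. Since $\gamma\le\theta\le1$, we have for $0<\delta\le1$
$$G(\eta,y,\delta)\le\min\{c\delta^\gamma,\delta|v(u)|\}\le c\delta^\gamma\min\{1,(\delta/\sigma(u))^{1-\gamma}\}\le c\,\delta^\theta\sigma(u)^{\gamma-\theta}.$$
Thus $\mu(t)=O(t^{s\theta})$ as $t\downarrow0$, with $s\theta>1$. So 3a) holds. □

**Theorem 2.** Let $s\in[1,2]$, $\gamma\in[0,1]$ and $p\in[1,\infty]$. Suppose that

1) $\mathsf E|\varphi(u)|<\infty$ for every $u\in U$;

2) $h$ is bounded and of class $(s,L)$ with constant $L$;

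3) the value function has exponent $\gamma$;

4) for every $u\in U$, the conditional distribution of $h(u,\xi)$ given $\eta$ has a.s. a density with $L^p$-norm at most $C$, where the constant $C$ does not depend on $u$.

If (3) is satisfied, then all conclusions of Theorem 1 hold.

Proof. Assumption 2) of Theorem 1 follows from Lemma 2. Let $h$ take values in the cube $T=[-B,B]^l$. We use the coordinates $y=(y',0)+\tau\mathbf 1$, whose Jacobian is 1. On $T$ we have $y'\in[-2B,2B]^{l-1}$ and $|\tau|\le B$.

Fix $z_1$ and $y'$. The point $y$ lies in $\operatorname{int}D(z_1)$ exactly for $\tau>\tau_0$, with some $\tau_0\in[-\infty,\infty]$, and there $\bar\sigma=\min\{1,\tau-\tau_0\}$. For $t<1$, the set $\{y\in T\cap\operatorname{int}D(z_1):\bar\sigma(z_1,y)\le t\}$ therefore has measure at most $(4B)^{l-1}t$. Hölder's inequality gives (14) with $\kappa=1-1/p$. Lemma 6 now settles the cases $1/p+1/s<1+\gamma$ and $\gamma=1$.

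It remains to treat $\gamma=0$, $1/p+1/s=1$. We verify condition 3b) of Theorem 1. Put $M=c(2B+1)$. Iterating (13), we get $G(z_1,y,2B)\le M$ on $D(z_1)$. By monotonicity, the oscillation of $\bar\varphi(z_1,\cdot)$ on $T\cap D(z_1)$ is at most $M$. Hence $|\varphi(u)-\varphi(u')|\le M$ a.s.

For $N\ge0$, let $J(z_1,N)$ be the integral of $|\nabla_y\bar\varphi(z_1,y)|$ over those $y\in T$ for which $(z_1,y)\in R$ and $|\nabla_y\bar\varphi(z_1,y)|>N$. On $R$, the integrand is the derivative of the nondecreasing function $\tau\mapsto\bar\varphi(z_1,(y',0)+\tau\mathbf 1)$. Integrating first in $\tau$ gives

$$J(z_1,0)\le(4B)^{l-1}M.\tag{15}$$

In particular $J(z_1,N)\to0$ as $N\to\infty$. The exponents $p$ and $s$ are conjugate, so Hölder's inequality, applied conditionally on $\eta$, yields
$$\mathsf E\big[|v(u)|^{1/s};\ |v(u)|>N\big]\le C\,\mathsf E\big[J(\eta,N)^{1/s}\big].$$
The right-hand side does not depend on $u$. It tends to zero by (15) and dominated convergence. This is the required uniform integrability. □

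Assumption 3) of Theorem 2 can often be checked directly.

**Lemma 7.** (i) If $f_0$ is bounded on $X\times Z_1$, the value function has exponent $0$.

(ii) If $f_0$ is Lipschitz on $X$ and $f_1,\dots,f_l$ are strongly convex on $X$, with constants independent of $z_1$, the value function has exponent $1/2$.

Proof. Part (i) is immediate. In (ii), the sets $\bar K(z_1,y)$ are bounded by strong convexity, so $\bar\varphi$ is finite on $D(z_1)$. Take $\hat x\in\bar K(z_1,y)$ and $x\in\bar K(z_1,y+\delta\mathbf 1)$, and put $d=\|x-\hat x\|$. With a fixed $\alpha>0$, strong convexity gives
$$f_i((1-t)x+t\hat x,z_1)\le y_i+(1-t)(\delta-\alpha td^2),\qquad 0\le t\le1.$$
If $d^2>\delta/\alpha$, the choice $t=\delta/(\alpha d^2)$ gives a point of $\bar K(z_1,y)$ at distance $td\le(\delta/\alpha)^{1/2}$ from $x$. Otherwise $\hat x$ itself is that close to $x$. The Lipschitz property of $f_0$ yields (13). □

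**Corollary.** Let $f_0$ be bounded on $X\times Z_1$, and let $h$ be bounded and of class $(2,L)$ with constant $L$. Suppose that the second stage is a.s. feasible for every $u\in U$, and that assumption 4) of Theorem 2 holds with $p=2$. Then $Q$ is continuously differentiable and (2) holds.

Proof. Apply Lemmas 2 and 7(i), and Theorem 2 with $(s,\gamma,p)=(2,0,2)$. □

The Corollary needs neither an error bound for the constraints nor a uniform Slater condition. Finally, we show that (11) and (3) are best possible.

**Theorem 3.** (i) Let $1<s\le2$. Let $m:[0,1]\to[0,\infty)$ be continuous, concave and nondecreasing, with $m(0)=0$ and
$$\int_0^1m(t^s)\,t^{-2}\,dt=\infty.$$
Then there is a problem with the following properties:

- assumptions 1), 2) of Theorem 1 hold, and every $h(u,\xi)$ has a density;
- $h$ is bounded, is of class $(s,4)$, and satisfies (5) with $L=1$;
- $G(z_1,y,\delta)\le m(\delta)$ for all $y\in D(z_1)$ and $\delta\le1$, so that $\mu(t)\le m(t^s)$ for $t\le1$;
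- $Q$ is not differentiable.

(ii) If a triple $(s,\gamma,p)\in[1,2]\times[0,1]\times[1,\infty]$ violates (3), there is a problem satisfying assumptions 1)–4) of Theorem 2 for which $Q$ is not differentiable.

In both parts, $h$ may be taken to be a quadratic polynomial when $s=2$.

Proof. We take $U=(-1,1)$ and a constant $\eta$, which is omitted from the notation. Let $D\subset E_l$ be a convex set containing, with any point, all larger points. Every finite, concave, nondecreasing function $F$ on $D$ is a value function of type (1). Indeed, take
$$X=\{(x_0,x'):x'\in D,\ x_0\le F(x')\},\qquad f_0=x_0,\qquad f_i=x_i'.$$
So it suffices to specify $D$, $F$, $h$ and $\xi$.

(i) Let $\nu$ be the measure on $(0,1]$ for which $\nu([t,1])$ is the left derivative of $m$ at $t$. Then
$$m(\delta)=\int\min\{\delta,\lambda\}\,\nu(d\lambda).$$
Put $a=1-1/s$. Since $\int_0^\infty\min\{t^s,\lambda\}t^{-2}dt=\frac{s}{s-1}\lambda^a$, the hypothesis implies

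$$\int\lambda^a\,\nu(d\lambda)=\infty.\tag{16}$$

With $y_1^-=\max\{0,-y_1\}$, define
$$D=\{y\in E_2:y_2\ge(y_1^-)^s\},\qquad F_\lambda(y)=\min\{0,\ y_2+\lambda^ay_1-\lambda\},\qquad F=\tfrac12\int F_\lambda\,\nu(d\lambda).$$
Since $\lambda^ay_1^-\le\max\{\lambda,(y_1^-)^s\}$, we have $-2\lambda\le F_\lambda\le0$ on $D$. Hence $F$ is bounded, concave and nondecreasing on $D$. Moreover, for $y\in D$,
$$F_\lambda(y+\delta\mathbf 1)-F_\lambda(y)\le2\min\{\delta,\lambda\},$$
and therefore $G(y,\delta)\le m(\delta)$.

For $\zeta\in Z_2=(0,1)^2$, put
$$h(u,\zeta)=(\zeta_1+u,\ \zeta_2+|u|^s)\in D.$$
This mapping is bounded and of class $(s,4)$. It satisfies (5) with $L=1$, because
$$\tfrac12(|u+e|^s+|u-e|^s)\le(u^2+e^2)^{s/2}\le|u|^s+|e|^s.$$

For $u>0$ we have $h(u,\zeta)\ge\zeta+(u,0)$. If $\lambda>\zeta_1+\zeta_2$, then $F_\lambda$ is affine near $\zeta$, with slope $\lambda^a$ in the first variable. Monotonicity and Fatou's lemma give
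$$\liminf_{u\downarrow0}\frac{F(h(u,\zeta))-F(h(0,\zeta))}{u}\ \ge\ I(\zeta):=\tfrac12\int_{\{\lambda>\zeta_1+\zeta_2\}}\lambda^a\,\nu(d\lambda).$$
By (16), there are $b_k\in(0,1)$ such that $I\ge2^k$ on $(0,b_k)^2$. Let the distribution of $\xi$ be the mixture of the uniform distributions on these squares, with weights $2^{-k}$, $k\ge1$. Then $h(u,\xi)$ has a density, assumption 2) follows from Lemma 2, and $\mathsf EI(\xi)=\infty$. The difference quotients are nonnegative, so Fatou's lemma gives
$$[Q(u)-Q(0)]/u\to+\infty\qquad\text{as }u\downarrow0.$$

(ii) Increasing $\gamma$ or $p$ only strengthens the assumptions of Theorem 2. If $1/p+1/s>1+\gamma$, choose $\gamma'\in(\gamma,\,1/p+1/s-1)$ and define $p'$ by $1/p'=1+\gamma'-1/s$. Then $0<\gamma'<1$ and $p<p'<\infty$. It is thus enough to consider
$$1/p+1/s=1+\gamma,\qquad 0<\gamma<1.$$

If $p=1$, then $\gamma=1/s$ and $s>1$. Part (i) applies with $m(\delta)=\delta^{1/s}$.

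Let $p>1$. Then $p<\infty$ and $s\gamma<1$. Take $l=1$, $D=[0,\infty)$ and $F(y)=y^\gamma$, which has exponent $\gamma$. Let $\xi$ have the density
$$\pi(\zeta)=\frac{c_0\,\zeta^{-s\gamma}}{\log(1/\zeta)},\qquad 0<\zeta<b=e^{-1/(s\gamma)},$$
where $c_0$ is a normalizing constant. This density is decreasing on $(0,b)$. Put $\beta=(s-1)(p-1)$. Since $s\gamma p+\beta=1$, we have

$$I_0=\int_0^b\pi(\zeta)^p\zeta^{-\beta}d\zeta<\infty,\qquad\int_0^b\zeta^{s\gamma-1}\pi(\zeta)\,d\zeta=\infty.\tag{17}$$

Define
$$h(u,\zeta)=|u+\zeta|^s\quad\text{if }s>1,\qquad\qquad h(u,\zeta)=\zeta+u+\sqrt{u^2+\zeta^2}\quad\text{if }s=1.$$
In both cases $h$ is nonnegative, bounded and of class $(s,4)$. Let $\rho_u$ be the density of $h(u,\xi)$.

For $s=1$ we have $\partial h/\partial\zeta\ge1$, so $\int\rho_u^p\le I_0$. For $s>1$, a change of variables on the at most two monotone branches gives
$$\int\rho_u^p\le2^{p-1}\int_0^b\pi(\zeta)^p|u+\zeta|^{-\beta}d\zeta.$$
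Where $|u+\zeta|\ge\zeta$, the integrand is at most $\pi(\zeta)^p\zeta^{-\beta}$. Elsewhere it is at most $\pi(|u+\zeta|)^p|u+\zeta|^{-\beta}$, because $\pi$ decreases. Hence $\int\rho_u^p\le3\cdot2^{p-1}I_0$, and assumptions 1)–4) hold.

The function $u\mapsto h(u,\zeta)^\gamma$ is nondecreasing for $u\ge0$. Its derivative at $0$ is a positive constant times $\zeta^{s\gamma-1}$. By Fatou's lemma and (17), again $[Q(u)-Q(0)]/u\to+\infty$ as $u\downarrow0$. □

## 4. CONCLUSION

We have extended the gradient formula of [9] to convex second-stage problems whose value is not Lipschitz and whose Kuhn–Tucker vectors may be non-integrable. For bounded data and a right-hand side with uniformly Lipschitz gradients, almost sure feasibility and conditional densities bounded in $L^2$ already give a continuous gradient. By Theorem 3, the exponent 2 cannot be lowered, even for a quadratic right-hand side.

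Conditions (11) and (3) are sharp for the classes of problems described in Theorem 3. They are not claimed to be necessary for an individual problem. Convexity of the second stage is used throughout, and decisions on the boundary of the first-stage feasible set are not treated.

## REFERENCES

[1] F. Atenas, A. Jofré, P. Pérez-Aros and D. Torregrosa-Belén: Lower- and upper-$C^2$ integrands: a structured class of functions for stochastic nonconvex optimization. arXiv:2610.37629, 2026.

[2] D. P. Bertsekas: Stochastic optimization problems with nondifferentiable cost functionals. J. Optim. Theory Appl. *12* (1973), 2, 218–231.

[3] P. Cannarsa and C. Sinestrari: Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control. Birkhäuser, Boston 2004.

[4] M. Claus, R. Schultz, K. Spürkel and T. Wollenberg: On risk-averse stochastic semidefinite programs with continuous recourse. arXiv:1812.09879, 2018.

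[5] R. Correa, A. Hantoute and P. Pérez-Aros: Sequential and exact subdifferential calculus rules for nonconvex integral functions. arXiv:1803.05521, 2018.

[6] G. Glaeser: Racine carrée d'une fonction différentiable. Ann. Inst. Fourier *13* (1963), 2, 203–210.

[7] A. Házy and Zs. Páles: On approximately midconvex functions. Bull. London Math. Soc. *36* (2004), 339–350.

[8] P. Kall: Stochastic Linear Programming. Springer-Verlag, Berlin 1976.

[9] V. Kaňková: A note on the differentiability in two-stage stochastic nonlinear programming problems. Kybernetika *24* (1988), 3, 207–215.

[10] R. T. Rockafellar: Convex Analysis. Princeton University Press, Princeton 1970.

[11] R. T. Rockafellar and R. J.-B. Wets: On the interchange of subdifferentiation and conditional expectation for convex functionals. Stochastics *7* (1982), 173–182.

[12] A. Shapiro, D. Dentcheva and A. Ruszczyński: Lectures on Stochastic Programming: Modeling and Theory. SIAM, Philadelphia 2009.
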